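# On the bias of BFS in graphs with correlations, clustering and communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Breadth First Search (BFS) that is stopped early sees too many high-degree nodes. Kurant, Markopoulou and Thiran computed this bias, as a function of the fraction $f$ of covered nodes, in the random graph $RG(p_k)$ with prescribed degrees. They left open the effect of assortativity, clustering and community structure.

We determine the bias in a model that allows all three. Their formula remains valid once the degree of a node is replaced by the size of its $\rho$-hop neighbourhood and $\rho\to\infty$. Our theorem gives every local statistic of the sample. It holds, with exponentially small failure probability, simultaneously for all small seed sets and all tie-breaking rules. For degree-correlated graphs, we derive a consistent correction and prove that assortativity strictly amplifies the bias at every coverage.

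## I. Introduction

Large networks are often measured by crawling outward from a few seeds until a budget runs out. When the crawl is a BFS, the sample is not representative. Kurant, Markopoulou and Thiran [1] showed that in $RG(p_k)$ the degree distribution seen at coverage $f$ is

$$q_k^{RG}(f)=\frac{p_k\,(1-(1-t)^k)}{f},\qquad\text{where }\sum_k p_k(1-(1-t)^k)=f. \tag{1}$$

Their argument uses the fact that all stubs (half-edges) are interchangeable, so that the order of exploration is irrelevant. This fails when degrees are correlated or nodes form communities. Indeed, (1) disagrees with their simulations of assortative graphs and with their Facebook measurements. They proposed the extension to such graphs as future work.

This paper gives that extension, for graphs made of a deterministic backbone and randomly joined coloured stubs.

> **Overview of results** (Theorem 1, Section V-B7). Let $B(o,\rho)$ be the $\rho$-hop neighbourhood of a typical node $o$, and let $k_o$ be its degree. BFS at coverage $f$ observes
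> $$q_k(f)=\lim_{\rho\to\infty}\frac1f\,\mathbb E\Big[\mathbf 1_{\{k_o=k\}}\big(1-(1-t_\rho)^{|B(o,\rho)|}\big)\Big], \tag{2}$$
> where $t_\rho$ makes the terms sum to one over $k$.
>
> *Observations:* (i) More generally, a BFS sample looks locally like a union of large balls around sparse independent centres. (ii) Choosing up to $\varepsilon n$ seeds and the tie-breaking rule, even with full knowledge of the graph, does not change the bias. (iii) The limit is given by an explicit recursion, which reduces to (1) in $RG(p_k)$.

The proof does not follow the search from its seed. We look backward from the moment when it stops. Its past must solve a recursion on the negative integers, and only one solution has coverage $f$.

*Scope.* We treat static, undirected, sparse graphs and a fixed coverage below the density $\zeta$ of nodes in large components. The hypotheses are in Section IV-C. We make no claim about depth-first search.

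Section II reviews earlier work. Sections III and IV define the sampling procedures and the model, and Section V proves the main theorem. Section VI corrects the bias, Section VII treats assortativity, and Section VIII concludes.

## II. Related Work

*Analyzing BFS.* The journal version [2] of [1] adds experiments and estimators, but its bias formula is still for $RG(p_k)$. Gile [3] independently used that model to correct respondent-driven samples.

*Distances and epidemic curves.* The closest results are those of Barbour and Reinert [4]. They express the course of an epidemic through the Laplace transform of a branching-process limit, in single-type, multitype and configuration models. Their theorems concern one initial infective and non-lattice contact times, under second-moment conditions. They also sketch the Reed–Frost case, which is BFS by complete generations on an Erdős–Rényi graph. Related formulas describe typical distances [5], [6]. Thus, for a complete ball around a random seed in those models, inclusion probabilities akin to (2) are known.

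We add general backbones, correlated degrees of infinite variance, incomplete generations, the full local law of the sample, and uniformity over all seeds and orders.

*Techniques.* The random stub indices come from Kim [7] and Achlioptas et al. [8], and were used in [1]. The truncation in Lemma 2 follows Bollobás and Riordan [9]. Describing an epidemic by a unique solution that starts at time $-\infty$ goes back to Diekmann [10]; see also Keliger [11]. Our recursion is a multitype smoothing equation, related to those in [12], [13]. We prove the uniqueness we need directly. Limits of sparse independent centres also underlie ideal Poisson–Voronoi tessellations [14].

*Models.* Ours combines random triangles [15], communities [16], coloured stubs [17], and a fixed graph with an added matching [18].

## III. Graph exploration techniques

Let $G$ be a multigraph on $n$ nodes. Write $d$ for its distance, $k_v$ for the degree of $v$, and $B(X,r)$ for the set of nodes within distance $r$ of $X$.

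### A. Breadth First Search

BFS keeps a list, which initially holds a seed set $X$ in any order. It repeatedly processes the first unprocessed node, appending that node's unlisted neighbours in any order. A *BFS sample* is an initial segment $S\supseteq X$ of such a list. Its *coverage* is $|S|/n$. The seeds and the orders may depend on all of $G$.

### B. Independent centres

As a baseline, make each node a centre independently with probability $t$, and sample every node within distance $\rho$ of a centre.

### C. What we measure

Fix $R\ge0$. The *view* of $v$ is the rooted multigraph induced on $B(v,R)$, up to isomorphism, with each node labelled by its degree and marked if it belongs to $S$. Let $\widehat\nu_S$ be the empirical distribution of the $n$ views. It determines the sampled degree distribution. For $R\ge1$ it also determines the degrees and clustering of the subgraph induced on $S$.

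## IV. Graph model

### A. Construction

The *backbone* $H_n$ is a deterministic graph on $n$ nodes, with distance $d_H$ and balls $B_H$. Nodes own stubs, and each stub $s$ has a colour $a(s)$ from a countable set. A stub is located at its owner.

The colours are partitioned into *families* $F$, whose sizes are bounded and at least 2. Write $F(a)$ for the family of $a$. All colours in $F$ have the same number $N_F$ of stubs. Independently for each family, we split its stubs uniformly at random into $N_F$ *groups*, each with one stub of every colour in $F$. We then join the owners within each group pairwise. Adding these edges to $H_n$ gives $G_n$, whose degrees are deterministic.

A uniform matching of a single set of stubs is a special case: first split the set at random into two equal colours, and condition on the split. Random triangles are obtained in the same way with three colours.

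### B. Local limit

We always assume the following.

**(A)** Rooted at a uniform node, $H_n$ with its coloured stubs converges locally in distribution to a connected, locally finite rooted graph $(\mathcal H,o)$. The mean number of stubs per node converges to $\sum_a\mu_a<\infty$, where $\mu_a$ is the expected number of $a$-stubs at $o$.

Stub counts are then uniformly integrable, and $\sum_a|N_{F(a)}/n-\mu_a|\to0$. Colours with $\mu_a=0$ carry $o(n)$ stubs in total, and we omit them from all limit objects. Let $\mathcal H_a$ be $\mathcal H$ biased by the number of $a$-stubs at $o$, with one of those stubs deleted.

To *expand* an $a$-stub, attach independent copies of $\mathcal H_b$, $b\in F(a)\setminus\{a\}$, and join their roots and the stub's owner pairwise. Starting from $\mathcal H$ and expanding all stubs recursively gives a rooted graph $\mathcal G$. The usual exploration from two uniform nodes shows that $G_n$ converges locally in probability to $\mathcal G$. Put $\zeta=\mathbb P(\mathcal G\text{ is infinite})$.

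When one $a$-stub is expanded, let $\xi_{ab}(j)$ count the new $b$-stubs at distance $j\ge1$ from it. Define the matrices
$$m(j)=\big(\mathbb E\,\xi_{ab}(j)\big)_{a,b},\qquad M(\sigma)=\sum_{j\ge1}m(j)\sigma^{-j}.$$

### C. Two regimes

We assume that one of the following holds.

**Regime I (clustering, communities, geometry).** There are finitely many colours, and:

- **(I1)** For some $\gamma>1$, the matrix $M(\gamma)$ is finite and has spectral radius greater than 1.
- **(I2)** There is $L$ such that, for all colours $a,b$ and all $\ell\ge L$, some chain $a=a_0,\dots,a_p=b$ has $m_{a_{i-1}a_i}(j_i)>0$ for every $i$, with $\sum_i j_i=\ell$.
- **(I3)** For each $\varepsilon>0$, the following event has probability tending to 0 as $J\to\infty$: $\mathcal H$ is infinite, and either $|B_H(o,J)|>e^{\varepsilon J}$ or some node of $B_H(o,2J)$ has no stub within distance $J$.

Condition (I3) is void for finite communities. Regime I includes the triangle model of [15] and networks of bounded-diameter communities, when they are supercritical, irreducible and aperiodic and their stub counts have finite second moments. It also includes a torus with i.i.d. stub counts of positive mean and finite variance, matched uniformly.

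**Regime II (degree correlations, arbitrary tails).** The backbone has no edges, and nodes belong to countably many classes. The families are $\{(i,j),(j,i)\}$, where $(i,j)$ is the colour of a stub leading from class $i$ to class $j$. The colour $(i,i)$ is split evenly in two. In the limit, given a node's class $i$ and its degree, its stubs choose colours independently, $(i,j)$ with probability $P_{ij}$. For some $\kappa>0$,
$$P_{ij}\ge\kappa P_{i'j}\qquad\text{for all }i,i',j. \tag{3}$$
Every class contains a positive density of nodes of degree at least 2, and some class contains a positive density of nodes of degree at least 3.

These assumptions force all $P_{ij}>0$. No moment beyond the mean is required. With a single class, we obtain $RG(p_k)$.

### D. Two basic facts

**Lemma 1.** For all $\rho$ and $\delta>0$ there is $\varepsilon>0$ with the following property. For large $n$ and every grouping, each set $X$ of at most $\varepsilon n$ nodes owns at most $\delta n$ stubs and satisfies $|B(X,\rho)|\le\delta n$.

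*Proof.* The first claim is uniform integrability. It also bounds the number of neighbours of $X$ along random edges. For backbone edges,
$$|B_H(X,1)|\le K|X|+\#\{v:|B_H(v,2)|>K\},$$
and by (A) the last term is a small fraction of $n$ when $K$ is large. Iterate $\rho$ times. ∎

In particular, moving $o(n)$ groups into the backbone and deleting their stubs preserves (A), with the same limit.

**Lemma 2.** Let $\varphi_v\in[0,1]$ be determined by the labelled ball $B(v,\rho)$. For large $n$, the average of the $\varphi_v$ is within $\eta$ of its mean with probability at least $1-e^{-cn}$, where $c=c(\eta,\rho)>0$. The same bound holds conditionally on any specified groups.

*Proof.* Discard the terms whose ball contains a node of degree above $K$. By Lemma 1, for large $K$ this removes at most $\eta n/4$ terms in every grouping. Exchanging two stubs of the same colour now changes the sum by at most a constant depending on $K$ and $\rho$. Apply the bounded-differences inequality for independent uniform permutations [19], whose total length is $O(n)$. ∎

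## V. Analyzing the bias

Throughout, $f\in(0,\zeta)$. All sequence arguments also apply along subsequences of $n$.

### A. Independent centres (baseline)

In $\mathcal G$, the procedure of Section III-B misses a finite set $A$ with probability $(1-t)^{|B(A,\rho)|}$. Let $t_\rho$ solve
$$\mathbb E\big[1-(1-t_\rho)^{|B(o,\rho)|}\big]=f,$$
and let $\nu_f^\rho$ be the resulting law of the view of $o$. Since $|B(o,\rho)|\to\infty$ with probability $\zeta>f$, we have $t_\rho\to0$.

### B. Breadth First Search (Main Result)

#### 1) The recursion

A *profile* is an array $y_a(u)\in[0,1]$, indexed by colours and integers $u\le0$, that is nondecreasing in $u$. Think of $y_a(u)$ as the probability that the search has arrived through an $a$-stub by round $u$, where the search stops at round 0. Define

$$x_a(u)=\mathbb E\prod_{s\in\mathcal H_a}\big(1-y_{a(s)}(u-d(o,s))\big),$$

$$(\Phi y)_a(u)=1-\prod_{b\in F(a)\setminus\{a\}}x_b(u-1)=1-\mathbb E\prod_{b,j}(1-y_b(u-j))^{\xi_{ab}(j)},$$

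$$\operatorname{cov}(y)=1-\mathbb E\prod_{s\in\mathcal H}\big(1-y_{a(s)}(-d(o,s))\big).$$

A *wave* is a profile with $y=\Phi y$ and $y_a(-\infty)=0$ for all $a$. Its coverage is $\operatorname{cov}(y)$.

The map $\Phi$ is monotone. For $\bar y\le y$ and $0\le c\le1$,
$$(\Phi y-\Phi\bar y)(u)\le\sum_jm(j)(y-\bar y)(u-j),\qquad \Phi(cy)\ge c\,\Phi y. \tag{4}$$
The first inequality is a union bound. For the second, view $\Phi y$ as the probability of at least one success, and keep each success with probability $c$. For $0<c<1$, this inequality is strict whenever two successes are possible.

In Regime II, let $z_i(u)$ be the average of $y_a(u)$ over the colour of a class-$i$ stub. Put $\psi_j(z)=\mathbb E[1-(1-z)^{K_j-1}]$, where $K_j$ is the size-biased degree in class $j$. Each $\psi_j$ is concave and strictly increasing, and $(\Phi y)_{(i,j)}(u)=\psi_j(z_j(u-1))$. A wave therefore satisfies
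$$z(u)=P\,\psi(z(u-1)). \tag{5}$$
We fix a reference class $i_0$.

**Lemma 3.** If $y^*\ne0$ is constant in $u$ and $y^*\ge\Phi y^*$, then $\operatorname{cov}(y^*)\ge\zeta$.

*Proof.* Let $e_a$ be the probability that recursive expansion of an $a$-stub produces an infinite graph.

*Regime I.* The branching process of stubs is irreducible and supercritical, so $e>0$. By (I3), an infinite backbone has infinitely many stubs almost surely. Hence $e=\Phi e$ and $\operatorname{cov}(e)=\zeta$. Irreducibility also gives $y^*>0$.

Suppose $c=\min_a y_a^*/e_a<1$. At a minimizing colour, the chain $y^*\ge\Phi y^*\ge\Phi(ce)\ge ce$ consists of equalities. So expanding that colour produces at most one new stub, and every possible colour of that stub is also minimizing. By irreducibility this holds for all colours, contradicting (I1). Thus $y^*\ge e$.

*Regime II.* Pass to class averages, so that $z^*\ge P\psi(z^*)$ and $e=P\psi(e)$. By (3), $\inf_i z_i^*>0$. Also $e>0$, since $\zeta>0$. Suppose $c=\inf_i z_i^*/e_i<1$. A class $j$ containing degrees at least 3 has $g=\psi_j(ce_j)-c\psi_j(e_j)>0$. Then $z_i^*-ce_i\ge\kappa P_{i_0j}\,g$ for all $i$, contradicting the definition of $c$. Thus $z^*\ge e$, and the claim follows. ∎

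#### 2) The coverage determines the wave

In Regime I, the spectral radius of $M(\sigma)$ decreases continuously and strictly to 0 on $[\gamma,\infty)$. Let $\lambda$ be the point where it equals 1, and fix $\beta\in(\gamma,\lambda)$. Write $|\cdot|$ for the maximum over colours.

**Lemma 4** (Regime I). If a profile satisfies $y\ge\Phi y$ and $y(-\infty)=0$, then for some $C$ and all $u\le0\le j$,
$$|y(u-j)|\le C\beta^{-j}|y(u)|. \tag{6}$$
If $y$ is a nonzero wave, then also $y_a(u)\ge |y(u)|/C>0$, and for each integer $u$,
$$\frac{y(T+u)}{|y(T)|}\longrightarrow\lambda^u h\qquad(T\to-\infty), \tag{7}$$
where $h$ is the Perron vector of $M(\lambda)$ with $|h|=1$.

*Proof.* We have $y_a(u)\ge\mathbb P(\xi_{ab}(j)\ge1)\,y_b(u-j)$. By (I2), it follows that
$$y_a(u)\ge c_0|y(u-L)|\qquad\text{for all }a,u. \tag{8}$$

Define $\tilde m_{ab}(j)=(1-1/K)\,\mathbb E\min(\xi_{ab}(j),K)$ for $j\le K$, and $\tilde m(j)=0$ for $j>K$. Since $y(-\infty)=0$, the Bonferroni inequality gives
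$$y(u)\ge\sum_j\tilde m(j)y(u-j)\qquad\text{for }u\le u_0(K). \tag{9}$$
For large $K$ there is a positive vector $g$ with $\sum_j\tilde m(j)\beta^{-j}g\ge g$.

We claim that $y(u)\ge c\beta^{u-u'}|y(u')|g$ whenever $u'+L\le u\le u_0$. For the first $K$ values of $u$ this follows from (8), and (9) extends it by induction. Monotonicity handles the remaining bounded ranges, which proves (6).

Now let $y$ be a nonzero wave. By (4) and (6), $|y(u)|\le C'|y(u-1)|$. With (8), this gives $y_a(u)\ge|y(u)|/C>0$.

Let $\mathcal W$ be the set of pointwise limit points of the left side of (7). By these bounds, $\mathcal W$ is a nonempty compact set of positive arrays on $\mathbb Z$. It is invariant under shifts followed by normalization. Every $w\in\mathcal W$ satisfies
$$w(u)=\sum_jm(j)w(u-j). \tag{10}$$
Here "$\le$" follows from (4), with domination by (6), and "$\ge$" follows from (9) as $K\to\infty$.

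Let $\sigma$ be the supremum of $w_a(u+1)/w_a(u)$ over all $w,a,u$. It is attained at some $w$ and $a$, with $u=0$. The array $\sigma w(\cdot)-w(\cdot+1)$ is nonnegative, solves (10), and vanishes at $(a,0)$. By (I2) it vanishes at all times $u\le-L$, and then by (10) everywhere. So $w(u)=\sigma^uw(0)$ and $M(\sigma)w(0)=w(0)$. Since (6) gives $\sigma\ge\beta$, we get $\sigma=\lambda$.

The same argument applies to the infimum of the ratios. Hence every $w\in\mathcal W$ equals $\lambda^uh$. ∎

**Lemma 5.** At most one wave has coverage $f$.

*Proof.* Let $y,y'$ be two such waves. We first show that one dominates the other.

*Regime I.* After exchanging them if necessary, $|y'(T)|\ge|y(T)|$ along a sequence $T\to-\infty$. Fix $\varepsilon>0$ and a large $J$. By (7), $y'\ge(1-\varepsilon)y$ on $(T-J,T]$ for all sufficiently negative such $T$.

Let $\bar y$ be $y$ with its values at times $\le T-J$ replaced by zero. By (4) and Lemma 4, for $u>T$,
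$$(\Phi\bar y)(u)\ge(1-\eta_{u-T+J})\,y(u),\qquad \eta_l=C''\sum_{j\ge l}\|m(j)\|\beta^{-j}.$$
The $\eta_l$ are summable because $\gamma<\beta$. If $y'\ge cy$ on $(T-J,u)$ with $c\le1$, then
$$y'(u)\ge\Phi(c\bar y)(u)\ge c\,(1-\eta_{u-T+J})\,y(u).$$
By induction, $y'\ge(1-\varepsilon)\prod_{l>J}(1-\eta_l)\,y$ on $(T,0]$. Letting $T\to-\infty$, then $J\to\infty$ and $\varepsilon\to0$, gives $y'\ge y$.

The sums $\sum_{b,j}\xi_{ab}(j)y_b(u-j)$ have finite mean by (6). Induction from very negative $u$ therefore gives $y<1$, and the products defining $x_a$ are almost surely positive. Consequently, equal coverage forces $y'(0)=y(0)$. Likewise, equality at $(a,u)$ forces equality at $(b,u-j)$ whenever $m_{ab}(j)>0$. By (I2), the waves agree at all $u\le-L$, and the recursion gives $y'=y$.

*Regime II.* We may assume $z'_{i_0}(u)\ge z_{i_0}(u)$ for infinitely many $u$. Let $c_u$ be the largest $c\in[0,1]$ with $z'(u)\ge cz(u)$. Put $c=c_{u-1}$. By concavity,
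$$w=\psi(z'(u-1))-c\,\psi(z(u-1))\ge0,$$
so $c_u\ge c_{u-1}$. At a time when $z'_{i_0}(u)\ge z_{i_0}(u)$, two applications of (3) give
$$z_i'(u)-cz_i(u)=(Pw)_i\ge\kappa(Pw)_{i_0}\ge\kappa(1-c)z_{i_0}(u)\ge\kappa^2(1-c)z_i(u).$$
Thus $1-c_u\le(1-\kappa^2)(1-c_{u-1})$ at infinitely many times. Every $c_u$ therefore equals 1, that is, $z'\ge z$.

Equal coverage gives $z'(0)=z(0)$. Since $P>0$ and the $\psi_j$ are strictly increasing, (5) gives equality at all earlier times. Hence $y'=y$. ∎

#### 3) Removing the tie-breaking rule

**Lemma 6.** Every BFS sample with coverage $f+o(1)$ and $o(n)$ seeds $X$ differs in $o(n)$ nodes from a set $B(X,r)\cup B(Y,j)$ with $|Y|=o(n)$ and $j\le r\le n$. The bounds are uniform over groupings and orders.

*Proof.* By Lemma 1, choose $J\to\infty$ so slowly that $B(X,J)$ and all balls of radius $J$ have $o(n)$ nodes. If $S$ is a ball around $X$, take $Y=\emptyset$. Otherwise $B(X,r)\subset S\subset B(X,r+1)$ for some $r\ge J$.

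For some $1\le j\le J$, the layer at distance $r-j+1$ from $X$ has at most $n/J$ nodes. Let $Y$ run through the initial segments of that layer, in list order.

If $T\supseteq X$ is an initial segment of the list, then so is $B(T,1)$: it is the list once $T$ has been processed. Therefore the sets
$$B\big(B(X,r-j)\cup Y,\;j\big)=B(X,r)\cup B(Y,j)$$
are initial segments. They grow from $B(X,r)$ to $B(X,r+1)$ in steps of size $o(n)$, so one of them is within $o(n)$ nodes of $S$. ∎

A *plan* is a deterministic sequence of node sets $Y_0,\dots,Y_r$. Its *centres* form the set $Z=\bigcup_uY_u$. Put
$$B_u=\emptyset\ \ (u<0),\qquad B_u=B(B_{u-1},1)\cup Y_u\ \ (0\le u\le r).$$
Each set in Lemma 6 has the form $B_r$. Only $e^{o(n)}$ plans arise in this way, and each has $o(n)$ centres.

#### 4) Exploring with stub indices

Fix a plan, and give the stubs independent uniform indices $U_s\in[0,1]$. Call a stub *free* until it is put in a group.

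In round $u=1,\dots,r$, go through the stubs owned by $B_{u-1}$ in a fixed order. If the current stub is free, complete its group by picking the free stub of smallest index in each other colour of its family. After round $r$, group the remaining stubs uniformly.

Let the *cut-off* $\theta_a$ be the largest index picked so far in colour $a$, initially 0. Let $\pi_F$ be the fraction of groups of $F$ not yet formed. Write $\theta_a(u)$ and $\pi_F(u)$ for their values after round $u$.

Given the history, the free $a$-stubs have independent uniform indices on $(\theta_a,1)$. Every pick is therefore uniform, and the construction produces $G_n$. It has two deterministic properties.

**(E1)** During round $u$, a stub is free if its owner is outside $B_{u-1}$ and its index exceeds the current cut-off. At the end of the round, the converse also holds.

For the second property, observe that $B_u$ consists of $B_H(B_{u-1},1)$, $Y_u$, and the owners of the stubs with $U_s\le\theta_{a(s)}(u)$. Put
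$$D_J=B_H(B_{r-J},J).$$
These sets decrease in $J$. Iterating the observation $J$ times gives:

**(E2)** Let $u\le r$. If some stub $s$ satisfies
$$d_H(v,s)<J\quad\text{and}\quad U_s\le\theta_{a(s)}\big(u-d_H(v,s)\big),$$
then $v\in B_u$. The converse holds for $v\notin D_J\cup B_H(Z,J)$.

Call a sequence of outcomes *regular* if the following hold.

- **(R1)** The backbone with its indices converges locally to $\mathcal H$ with independent uniform indices.
- **(R2)** For each family of positive density, $\prod_{a\in F}(1-\theta_a)-\pi_F^{|F|-1}\to0$, uniformly over the exploration.

**Lemma 7.** If $\mathbb P(E_n)\ge e^{-o(n)}$, one can choose a regular sequence of outcomes, one from each $E_n$.

*Proof.* Regularity is a countable list of convergence statements. By diagonalization, it suffices that each fails, at any fixed accuracy, with probability at most $e^{-cn}$.

For (R1), specify a finite coloured ball, the degrees of its nodes, and rational intervals for its indices. Each index affects boundedly many occurrences of this pattern, so the bounded-differences inequality applies.

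For (R2), suppose $l$ groups of $F$ remain. Forming one multiplies $\prod_{a\in F}(1-\theta_a)$ by $|F|-1$ factors. They are independent of each other and of the past, and each is distributed as the maximum of $l$ uniforms. As a function of the number of groups formed, the product therefore has the law of a product of $|F|-1$ independent sequences of decreasing uniform order statistics. The Dvoretzky–Kiefer–Wolfowitz inequality gives the bound. ∎

#### 5) The cut-offs converge to a wave

**Proposition 8.** Take plans with $o(n)$ centres and a regular sequence of outcomes with $|B_r|/n\to f$. Then a wave $y^f$ of coverage $f$ exists, and
$$\theta_a(r+u)\to y_a^f(u)\qquad\text{for all }a\text{ and }u\le0.$$
Moreover, $|D_{J_n}|=o(n)$ whenever $J_n\to\infty$.

*Proof.* Lemma 1 gives $r\to\infty$. By Lemma 5, it suffices to work along a subsequence on which $\theta_a(r+u)\to\bar\theta_a(u)$ and $\pi_F(r+u)\to\bar\pi_F(u)$ for all $a,F,u$. Define a profile by
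$$y_a(u)=\bar\theta_a(u)\ \text{ if }\bar\pi_{F(a)}(u)>0,\qquad y_a(u)=1\ \text{ otherwise}.$$

*Step 1: inequalities.* If $\bar\pi_F(u)=0$, all but $o(n)$ stubs of $F$ have owners in $B_{r+u}$. So the first implication in (E2) remains valid with $y$ in place of the cut-offs, up to $o(n)$ exceptions. Use (R1) and (E1), and let $J\to\infty$. We obtain $f\ge\operatorname{cov}(y)$ and, when $\bar\pi_F(u)>0$,
$$\bar\pi_F(u)\le(1-y_b(u))\,x_b(u-1)\qquad(b\in F). \tag{11}$$
Multiply over $b\in F\setminus\{a\}$ and use (R2). This gives $y_a(u)\ge(\Phi y)_a(u)$, which is also trivially true when $\bar\pi_F(u)=0$.

*Step 2: the profile starts at zero.* The constant profile $y^*=y(-\infty)$ satisfies $y^*\ge\Phi y^*$ and $\operatorname{cov}(y^*)\le f<\zeta$. By Lemma 3, $y^*=0$. Hence $\bar\pi_F(u)\to1$ as $u\to-\infty$, for every $F$.

The set $B_{r+u-1}$ owns at most $(\omega(u)+o(1))n$ stubs, where
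$$\omega(u)=\sum_a\mu_a\big(1-\bar\pi_{F(a)}(u)\big)\to0\qquad(u\to-\infty).$$
In Regime I, (R2) and (6) give $\omega(u)=O(\beta^u)$.

*Step 3: long backbone paths are negligible.* Let $v\in D_{2J}$. Suppose first that its backbone component has at most $K$ nodes. That component meets $B_{r-2J}$, so it contains a centre or a stub owned by $B_{r-2J}$. There are at most $K(\omega(1-2J)+o(1))n$ such nodes $v$. This settles Regime II.

In Regime I, consider the nodes in larger components. Discard $v$ unless $|B_H(v,6J)|\le\beta^{J/2}$ and every node of $B_H(v,2J)$ has a stub within backbone distance $J$. By (I3), the limiting discarded fraction is at most $\mathbb P(K<|\mathcal H|<\infty)$ plus a term that vanishes as $J\to\infty$.

Each remaining $v$ lies within backbone distance $3J$ of a stub owned by $B_{r-J}$. One such stub serves at most $\beta^{J/2}$ remaining nodes, because they all lie in $B_H(v,6J)$ for any one of them. Their limiting density is therefore at most $\beta^{J/2}\omega(1-J)=O(\beta^{-J/2})$.

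Letting $J\to\infty$ and then $K\to\infty$ gives
$$\lim_{J\to\infty}\limsup_n|D_J|/n=0. \tag{12}$$

*Step 4: no family is exhausted.* Suppose $\bar\pi_F(u-1)>0$ and $x_b(u-1)>0$ for all $b\in F$. We claim that $\bar\pi_F(u)>0$.

Otherwise choose $0<p<\min\{\bar\pi_F(u-1),\prod_{b\in F}x_b(u-1)\}$, and stop round $r+u$ when $\pi_F$ first falls below $p$. At that moment (E1), (E2), (R1) and (12) give
$$p\ge(1-\theta_b)\,x_b(u-1)-o(1)\qquad(b\in F).$$
Multiplying over $F$ and using (R2) yields $p\ge\prod_bx_b(u-1)$, a contradiction.

We now induct on $u$, starting from very negative values. Note that $\bar\pi_F(u)>0$ implies $y_b(u)<1$ for $b\in F$, by (R2). In Regime I, if $y<1$ before time $u$, then (6) makes every $x_b(u-1)$ positive, so the induction continues. In Regime II, a node of class $i$ has, with positive probability, only stubs of the family $(i,i)$. So the induction works first for those families, and then for all others.

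*Step 5: equalities.* We now have $y=\bar\theta$. By (12) and Lemma 1, the exceptions to the converse in (E2), and the stubs they own, are negligible. Hence $f=\operatorname{cov}(y)$, and (11) is an equality. Repeating the multiplication in Step 1 gives $y=\Phi y$. The last assertion follows from (12) and the monotonicity of $D_J$. ∎

#### 6) The view from a random node

Let $\mathcal G_R$ be obtained from $\mathcal H$ by recursively expanding only the stubs within distance $R$ of $o$. Give the unexpanded stubs independent uniform indices. Mark $v\in B(o,R)$ if some unexpanded stub satisfies
$$U_s\le y^f_{a(s)}(-d(v,s)).$$
Let $\nu_f$ be the law of the resulting view of $o$.

**Lemma 9.** If plans have $o(n)$ centres and $|B_r|/n\to f$ in probability, then $y^f$ exists and $\mathbb E\,\widehat\nu_{B_r}\to\nu_f$.

*Proof.* By Lemma 7, the conclusions of Proposition 8 hold in probability. Choose a node $o$ uniformly and independently. By Lemma 1, the event
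$$d\big(o,\;D_J\cup B_H(Z,J)\big)\le R+1 \tag{13}$$
has probability tending to 0 as $n\to\infty$ and then $J\to\infty$.

Reveal the groups of all stubs owned by $B(o,R)$, and move them into the backbone to obtain $H'_n$. Their number is tight, so the backbone limit is unchanged. Conditionally on them, the remaining grouping is uniform. Run the exploration over $H'_n$ with fresh indices. The sets $B_u$ depend only on $G_n$ and the plan, so the coverage still tends to $f$. By Proposition 8, applied conditionally on the revealed groups, the new cut-offs converge in probability to the deterministic wave $y^f$.

Outside (13), no node of $B(o,R)$ is an exception to (E2) for $H'_n$. Indeed, take an $H'_n$-path of length at most $J$ from $B_{r-J}\cup Z$ to such a node. It uses only $H_n$-edges until it first meets $B(o,R+1)$, which implies (13).

Finally, $(H'_n,o)$ with its indices converges locally in law to $\mathcal G_R$ with independent indices. Apply (E2), and let $J\to\infty$. ∎

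#### 7) The sampled distribution

**Theorem 1.** Assume (A) and Regime I or II. Fix $f\in(0,\zeta)$ and $R\ge0$.

**(a)** There is exactly one wave $y^f$ of coverage $f$, and $\nu_f^\rho\to\nu_f$ in total variation as $\rho\to\infty$.

**(b)** For every $\delta>0$ there is $\varepsilon>0$ such that, for all large $n$, the following holds with probability at least $1-e^{-\varepsilon n}$. *Every* BFS sample $S$ of $G_n$ with at most $\varepsilon n$ seeds and coverage within $\varepsilon$ of $f$ satisfies
$$\|\widehat\nu_S-\nu_f\|_{TV}\le\delta.$$

**(c)** The limiting sampled degree distribution is given by (2), and equally by
$$q_k(f)=\frac1f\,\mathbb E\Big[\mathbf 1_{\{k_o=k\}}\Big(1-\prod_{s\in\mathcal H}\big(1-y^f_{a(s)}(-d(o,s))\big)\Big)\Big]. \tag{14}$$

*Proof.* (a) For fixed $\rho$, apply the independent-centres procedure to $G_n$ with probability $t_\rho$. By local convergence, its empirical view distribution tends to $\nu_f^\rho$ in probability.

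We can therefore choose $n_\rho\uparrow\infty$ and deterministic sets $X_\rho$ of size at most $2t_\rho n_\rho$ with the following property. With probability at least $1-1/\rho$, the view distribution of $B(X_\rho,\rho)$ is within $1/\rho$ of $\nu_f^\rho$. These sets have $o(n_\rho)$ nodes, and the coverage tends to $f$. Lemma 9 gives the existence of $y^f$ and the convergence, which is in total variation because there are countably many views. Uniqueness is Lemma 5.

(b) Suppose the statement fails. Then along a subsequence, with probability $e^{-o(n)}$, some BFS sample has $o(n)$ seeds, coverage $f+o(1)$, and error above $\delta$. By Lemma 1, changing $o(n)$ marks changes the view distribution by $o(1)$. Lemma 6 and a union bound therefore give deterministic plans with $o(n)$ centres, and events $E_n$ with $\mathbb P(E_n)\ge e^{-o(n)}$, on which
$$|B_r|/n=f+o(1),\qquad\|\widehat\nu_{B_r}-\nu_f\|_{TV}\ge\delta/2. \tag{15}$$

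Condition on the groups formed in the first $r-J$ rounds. They determine $B_{r-J}$, so the view of $v$ is then determined by $B(v,R+J)$. For fixed $J$, Lemma 2 applies with exponential bounds that are uniform in the conditioning.

Enumerate the views, and let $J=J_n\le r$ tend to infinity sufficiently slowly. Then the coverage and the frequencies of the first $J_n$ views are within $1/J_n$ of their conditional means, except with conditional probability $o(\mathbb P(E_n))$.

Remove this exceptional event from $E_n$, and choose a regular sequence of outcomes in the remainder (Lemma 7). By Proposition 8, $|B_{r-J_n}|=o(n)$ at these outcomes. So only $o(n)$ groups were formed in the first $r-J_n$ rounds. Move them into the backbone.

The resulting model has the same limit, and its law is the conditional law just considered. Its coverage tends to $f$ in probability. By Lemma 9, the conditional mean frequencies converge to $\nu_f$. The frequencies at the chosen outcomes then also converge to $\nu_f$, pointwise and hence in total variation. This contradicts (15).

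(c) Take $R=0$. Formula (2) follows from (a). For (14), use the definition of $\nu_f$ and the identity $y^f=\Phi y^f$ at the stubs of $o$. ∎

### C. Comments

*Recovering $RG(p_k)$.* With one class in Regime II, (14) is (1) with $t=z(0)$. So (1) holds uniformly over seeds and orders, with no variance assumption.

*Degree-correlated graphs.* In Regime II, suppose that all degrees are at least 2 and that the class of a node is its degree. Then $\zeta=1$, and
$$q_k(f)=\frac{p_k(1-(1-z_k)^k)}{f},\qquad z_k(u)=\sum_lP_{kl}\big(1-(1-z_l(u-1))^{l-1}\big), \tag{16}$$
where $z_k=z_k(0)$. All $z_k(u)$ lie in $(0,1)$. The single threshold of (1) becomes one threshold per degree.

*Several crawls.* Part (b) also holds for the union of any fixed number of BFS samples, with $f$ the coverage of the union. Lemma 6 turns each into two balls, and their union is again given by a plan.

*Condition (I3) cannot be dropped.* Let $H_n$ be a complete binary tree, with one uniformly matched stub on each leaf. Conditions (A), (I1) and (I2) hold, but a BFS from the top with coverage $1/4$ contains no leaf. In contrast, $\nu_{1/4}^\rho$ gives sampled leaves a mass bounded away from zero. Indeed, $15/16$ of the nodes are within distance 3 of a leaf, and bounded degrees make the ball sizes of nearby nodes comparable.

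## VI. Correcting for the bias

In the setting of (16), the bias can be removed without knowing $n$, $f$ or $P$, provided we can read the degrees of the nodes adjacent to $S$. The idea is capture–recapture, as in Frank and Snijders [20].

Let $L_k$ count the degree-$k$ nodes outside $S$ that have a neighbour in $S$, and let $E_k$ count their edges into $S$. Define $\widehat\alpha_k$ and $\widehat n_k$ by
$$\frac{k}{\sum_{i=0}^{k-1}(1-\widehat\alpha_k)^i}=\frac{E_k}{L_k},\qquad \widehat n_k=\#\{v\in S:k_v=k\}+\frac{E_k}{k\,\widehat\alpha_k}.$$

**Corollary 2.** For each $k$ with $p_k>0$, we have $\widehat n_k/n\to p_k$ in probability, uniformly over BFS samples with $o(n)$ seeds and coverage $f+o(1)$.

*Proof.* Put $z^+=P\psi(z(0))$. If $z(0)=z(-1)$, strict monotonicity in (5) would make the wave constant in time, which is impossible. Since $P>0$, it follows that $z_k^+>z_k$ for every $k$.

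Consider $\nu_f$ with $R=1$ and a root of degree $k$. Its $k$ branches are independent. Each marks the root with probability $z_k$, and marks the root's neighbour in that branch with probability $z_k^+$. The first event implies the second. A branch that does not mark the root marks nothing in another branch.

Given that the root is unmarked, its neighbours are thus marked independently with probability $\alpha_k=(z_k^+-z_k)/(1-z_k)>0$. With $b_k=p_k(1-z_k)^k$, Theorem 1 gives
$$L_k/n\to b_k\big(1-(1-\alpha_k)^k\big),\qquad E_k/n\to b_kk\alpha_k.$$
The function defining $\widehat\alpha_k$ is continuous and strictly increasing for $k\ge2$, so $\widehat\alpha_k\to\alpha_k$. Therefore $\widehat n_k/n\to(p_k-b_k)+b_k=p_k$. ∎

## VII. The effect of assortativity

We remain in the setting of (16). Call the model *assortative* if the neighbour-degree laws $P_{k\,\cdot}$ are stochastically nondecreasing in $k$ and not all equal. The simulations in [1] suggested that assortativity increases the bias early in the search. In the present sense, it does so at every coverage.

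**Corollary 3.** In an assortative model, for every $f\in(0,1)$, the distribution $q(f)$ strictly stochastically dominates $q^{RG}(f)$. Applied to $q(f)$, the correction of [1] returns a distribution that strictly stochastically dominates $p$.

*Proof.* Under $\nu_f^\rho$, a root of degree $k$ is unmarked with probability $(1-t_\rho)(\chi_k^{(\rho)})^k$, where
$$\chi_k^{(0)}=1,\qquad\chi_k^{(j+1)}=(1-t_\rho)\sum_lP_{kl}\big(\chi_l^{(j)}\big)^{l-1}.$$
By induction, $\chi_k^{(j)}$ is nonincreasing in $k$. Theorem 1(a) then shows that $z_k(0)$ is nondecreasing in $k$. The same holds for $z_k(-1)$, since a wave shifted by one round is a wave of smaller coverage.

Hence $1-(1-z_l(-1))^{l-1}$ is strictly increasing in $l$, and by (16) $z_k$ is not constant. The difference $q_k-q_k^{RG}$ has the sign of $z_k-t$ and sums to zero. It therefore changes sign exactly once, from negative to positive, which proves the first claim.

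The correction of [1] returns $\tilde p_k=fq_k/(1-(1-\tilde t)^k)$, where $\tilde t$ makes these sum to one. The difference $\tilde p_k-p_k$ has the sign of $z_k-\tilde t$, so the same argument applies. ∎

Correlations also break the equivalence of a short BFS with a random walk, which holds in $RG(p_k)$. Suppose there are finitely many degrees, and let $\lambda$ and $h$ be the Perron eigenvalue and right eigenvector of $A_{kl}=(l-1)P_{kl}$. As $f\to0$, (16) gives $z(0)=(1+o(1))A^Jz(-J)$ for each fixed $J$. By the Perron–Frobenius theorem,
$$q_k(0+)\ \propto\ k\,p_k\,h_k.$$
Since $kp_k$ is stationary for $P$, the observed mean degree tends to $1+\lambda$. The distribution agrees with the random-walk law, proportional to $kp_k$, exactly when the mean neighbour degree does not depend on $k$.

For example, take $p_2=5/6$, $p_{10}=1/6$ and $P_{22}=P_{10,10}=0.9$. The true mean degree is $3.33$. A random walk observes $6$, which is also what (1) predicts as $f\to0$. BFS observes $9.11$.

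## VIII. Conclusion and Future Directions

In the models studied here, the local law of a BFS sample depends only on the local limit of the graph and on the coverage. Seeds and tie-breaking have no effect on it, and large neighbourhoods take over the role that degrees play in $RG(p_k)$. It remains open to treat backbones of exponential growth, to relax the mixing condition (3) for heavy-tailed degrees, and to find the corresponding law for depth-first search.
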